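\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Int}{int}

\title{A Method of Arbitrary Order\\ for Input-Affine Differential Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachable sets of input-affine differential inclusions can be enclosed by replacing the measurable inputs, on each time step of length $h$, with a finitely parameterized family. \v{Z}ivanovi\'c Gonzalez, Collins, Geretti, Bresolin and Villa reached a local error of $O(h^3)$ in this way, and stated conditions for higher orders without proving that they can be met. For every $p$ and every compact convex input set, we construct an explicit family, independent of the dynamics, whose local error is $O(h^{p+1})$ for $C^p$ vector fields. Its members take values in the original input set. On a finite horizon with bounded trajectories, it therefore gives inner and outer approximations which both converge with order $p$ in the Hausdorff distance. The number $D$ of parameters per step is independent of $h$, while their range grows polynomially in $1/h$. With unrestricted parameters, the iterated integrals of the family up to order $p$ fill exactly the interior of the set of attainable values. No locally Lipschitz family with fewer than $D$ parameters has this property.
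\end{abstract}

\section{Introduction}

This paper is concerned with the order of accuracy to which the reachable set of an uncertain nonlinear system can be approximated. A disturbance about which only a bound is known turns a differential equation into a differential inclusion. When it enters affinely, the inclusion reads
\begin{equation}\label{sys}
\dot x(t)=f(x(t))+\sum_{i=1}^m g_i(x(t))\,v_i(t),\qquad x(t)\in\R^n,\quad v(t)\in V,
\end{equation}
with $V\subset\R^m$ compact and convex. To prove that such a system is safe, one needs an outer approximation of its reachable set. To prove that it is unsafe, one needs an inner approximation. Since $v$ is merely measurable, an integrator of high order for smooth equations does not by itself provide either.

\v{Z}ivanovi\'c Gonzalez, Collins, Geretti, Bresolin and Villa \cite{ZCGBV} take $V$ to be a box. On each step they replace $v$ by an auxiliary input with finitely many parameters and values in an enlarged box $rV$. For additive noise and for a single input they give error formulas of $O(h^3)$, using families with $r\ge5/4$. For general systems they show that $O(h^3)$ follows from $m(m+3)/2$ equations between iterated integrals, whose solvability is argued by counting unknowns. They also list the equations for higher orders, but do not construct inputs that satisfy them.

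We extend their theorem to all orders. Let $p\ge1$, let $f,g_i$ be $C^p$, and let the trajectories stay in a bounded box. We construct a family of inputs $w(a,\cdot)$, $a\in\R^D$, where
\begin{equation}\label{D}
D=-1+\sum_{j=1}^p\frac1j\sum_{d\mid j}\mu(d)\,(m+1)^{j/d}
\end{equation}
and $\mu$ is the M\"obius function. It has the following properties.
\begin{itemize}
\item With $a$ in an explicit box $A_h$, the local error is $O(h^{p+1})$, uniformly over all measurable inputs and with an explicit constant (Theorem~\ref{main}). No commutativity is assumed.
\item The auxiliary inputs take values in $V$, that is, $r=1$. Hence we obtain inner and outer approximations with global Hausdorff error $O(h^p)$ (Theorem~\ref{global}).
\item For an open dense set of inputs, the family solves the order conditions of \cite{ZCGBV} exactly (Theorem~\ref{real}). No locally Lipschitz family with fewer than $D$ parameters solves them on a nonempty open set of inputs (Theorem~\ref{lower}).
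\end{itemize}
For $p=2$ we have $D=m(m+3)/2$. In that case we also show that, for any $r>1$, the equations of \cite{ZCGBV} can be solved for \emph{all} inputs on a fixed parameter domain (Theorem~\ref{third}).

The box $A_h$ grows polynomially in $1/h$. For $m\ge2$ and $p\ge3$, no $L^2$-continuous family on a fixed compact domain could serve (Example~\ref{ex}). Our results concern the order of the error and the number of parameters. We make no claim about running time.

\subsection{Approach Used}

Up to $O(h^{p+1})$, one step of \eqref{sys} depends on the input only through its iterated integrals of order at most $p$, which form its \emph{signature}. We have to reproduce every attainable signature, at least approximately, within a finite-dimensional family.

To this end we minimize a strictly convex cost of the input plus a penalty for missing the desired signature. The optimality condition is a differential equation in $\R^D$ in which the desired signature appears only through the initial value. We take this initial value as the parameter $a$.

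An exact match requires the penalty to tend to infinity. With a standard cost, $a$ may then diverge, because the limiting input may be singular. We prevent this by a cost which measures the distance to a self-similar nonsingular input, with weight $t^{-2}$. A large parameter forces a deviation from that input at a small time scale, and such a deviation is expensive. The cost therefore bounds the parameter (Lemma~\ref{coercive}), which is the central step of the paper.

\subsection{Related Works}

Expansions in iterated integrals go back to Chen \cite{Chen} and Fliess \cite{Fliess}. Gr\"une and Kloeden \cite{GK} derived from them schemes of every order for a given input. To apply those schemes to reachable sets, one needs the set of all attainable iterated integrals, which is the set parameterized here. For linear systems, approximations of high order were given by Ferretti \cite{Ferretti}. For nonlinear systems, Veliov \cite{Veliov} obtained second order under structural assumptions. Krastanov and Veliov \cite{KV} obtained second order for two noncommuting fields by parameterizing the reachable set of Brockett's integrator, and we follow their idea of parameterizing a model system. We know of no earlier explicit family of admissible inputs, of fixed dimension, which gives Hausdorff order above two for general systems \eqref{sys}. Related order restrictions for splitting methods are studied in \cite{BBM}.

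Several of our tools come from geometric control. Endpoints of normal extremals are dense in sub-Riemannian geometry \cite{RT,Agrachev}, and abnormal minimizers are the obstruction to bounding their covectors \cite{Trelat}. Rauscher, Scagliotti and Pagginelli Patricio \cite{RSP} recover a path from a given signature by a penalized control problem, without drift or pointwise constraints. Lemma~\ref{minimizer} adapts this standard mechanism. Lew, Bonalli and Pavone \cite{LBP} describe convex hulls of reachable sets through initial values of a system-dependent adjoint equation. Universal nonsingular inputs were introduced by Sontag \cite{Sontag}. Our explicit one uses roughness to separate the terms of a differential identity, as in \cite{FS}. The singular weight, and the resulting parameterization of the whole interior of the signature set, appear to be new.

Section~\ref{prelim} collects the facts we need about iterated integrals. Section~\ref{error} defines the auxiliary inputs, derives the local error and counts the parameters. Section~\ref{impl} states the algorithm and proves its convergence, and Section~\ref{concl} concludes.

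\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the supremum norm on the state space and $|\cdot|$ for Euclidean norms. After an affine change of the inputs, which may reduce $m$, we can assume that $0\in\Int V$, and we do so throughout. Fix $\rho>0$ with $\{|v|\le2\rho\}\subset\Int V$, and put $\nu=\max_{v\in V}\sqrt{1+|v|^2}$. Let $\U$ be the set of measurable functions $[0,1]\to V$, identified when equal almost everywhere. Open and dense subsets of $\U$ refer to the $L^\infty$ norm. We set $g_0=f$ and $v_0=1$.

Let $\T$ be the algebra of polynomials in noncommuting letters $e_0,\dots,e_m$, with all words longer than $p$ set to zero. The words are declared orthonormal. The dilation $\delta_h$ is the automorphism which multiplies words of length $j$ by $h^j$. We put
\[
\langle X,Y\rangle_h=\langle\delta_hX,\delta_hY\rangle,\qquad |X|_h=|\delta_hX|,\qquad v\cdot e=\sum_{i=1}^m v_ie_i,\qquad \Ad_XY=XYX^{-1}.
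\]
For a bounded input $v$, define $S(v;s,t)\in\T$ by
\[
\partial_tS(v;s,t)=S(v;s,t)\,(e_0+v(t)\cdot e),\qquad S(v;s,s)=1.
\]
The \emph{signature} of $v$ is $S(v)=S(v;0,1)$. Its coefficient at the word $\ii=(i_1,\dots,i_j)$ is
\[
S^{\ii}(v)=\int_{0<t_1<\dots<t_j<1}v_{i_1}(t_1)\cdots v_{i_j}(t_j)\,dt_1\cdots dt_j .
\]
Thus the conditions proposed in \cite{ZCGBV} for a local error of $O(h^{p+1})$ read $S(w)=S(v)$.

Let $\g\subset\T$ be the Lie algebra generated by $e_0,\dots,e_m$. Let $\n$ be the ideal of $\g$ generated by $e_1,\dots,e_m$. It is spanned by these letters and all brackets of length at least two. We use the theorems of Witt and Chen in the following form; see \cite{Reutenauer} and \cite[Chapter~7]{FV}.

\begin{theorem}
The dimension of $\n$ is the number $D$ in \eqref{D}. The set $\exp\g$ is a Lie group with Lie algebra $\g$, closed in $\T$, and it contains $S(v;s,t)$ for every bounded measurable $v$.
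\end{theorem}

The coefficient of $e_0$ in $S(v)$ is $1$. Hence $S(v)$ lies in the $D$-dimensional manifold $G=\exp(e_0+\n)$, whose tangent space at $s$ is $\n s$. We denote the set of attainable signatures by
\[
K=K(V)=S(\U)\subset G,
\]
and take its interior relative to $G$.

\begin{lemma}\label{basic}
Let $v,v'\in\U$ and $0<h\le1$, and let $Y\in\T$ be homogeneous of degree $j$. Then
\begin{equation}\label{lip}
|S(v')-S(v)|_h\le h\e^{\nu}\|v'-v\|_{L^1},\qquad |YS(v)|_h\le h^j\e^\nu|Y|.
\end{equation}
The map $S$ is polynomial on $L^\infty$, with derivative
\begin{equation}\label{dS}
dS(v)\varphi=\Bigl(\int_0^1\Ad_{S(v;0,t)}(\varphi(t)\cdot e)\,dt\Bigr)S(v).
\end{equation}
It is continuous on $\U$ for the weak topology of $L^2$. In particular, $K$ is compact.
\end{lemma}

\begin{proof}
Differentiating $S(v';0,t)S(v;t,1)$ gives
\begin{equation}\label{duhamel}
S(v')-S(v)=\int_0^1S(v';0,t)\,\bigl((v'(t)-v(t))\cdot e\bigr)\,S(v;t,1)\,dt .
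\end{equation}
The sum of the norms of the homogeneous components is a submultiplicative norm on $\T$ which dominates $|\cdot|$. In this norm $\delta_hS(v;s,t)$ is at most $\e^{\nu(t-s)}$, which proves \eqref{lip}. The formula for $S^{\ii}$ shows that $S$ is polynomial, and \eqref{dS} follows from \eqref{duhamel}. Finally, the functions $S(v';0,\cdot)$, $v'\in\U$, are precompact in the uniform norm by the Arzel\`a--Ascoli theorem. So \eqref{duhamel} tends to zero when $v'\to v$ weakly. The set $\U$ is weakly compact because $V$ is compact and convex.
\end{proof}

The \emph{adjoint equation} of an input $w$ is the linear equation for $z(t)\in\n^*$ given by
\begin{equation}\label{adj}
\dot z(Y)=z\bigl([e_0+w(t)\cdot e,\,Y]\bigr),\qquad Y\in\n .
\end{equation}
Its solutions are $z(t)=z(t_0)\circ\Ad_{S(w;t_0,t)}$. We write $\xi(z)=(z(e_1),\dots,z(e_m))$.

\begin{definition}
An input $w$ is \emph{regular} on $I=[t_0,t_1]$ if $z=0$ is the only solution of \eqref{adj} with $\xi(z)\equiv0$ on $I$.
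\end{definition}

Equivalently, the quadratic form $\Gamma_w(a)=\int_I|\xi(a\circ\Ad_{S(w;t_0,t)})|^2dt$ on $\n^*$ is positive definite. Its coefficients are continuous polynomials in $w\in L^\infty$, so regularity is an open condition.

\begin{lemma}\label{open}
Suppose that $w\in\U$ is regular on $I$, and that its values on $I$ lie in a compact subset of $\Int V$. Then $S$ maps every neighborhood of $w$ in $\U$ onto a neighborhood of $S(w)$ in $G$.
\end{lemma}

\begin{proof}
As $\varphi$ ranges over the bounded functions supported in $I$, the integrals in \eqref{dS} span $\n$. Indeed, a covector annihilating them gives a solution of \eqref{adj} with $\xi\equiv0$ on $I$. Choose $\varphi_1,\dots,\varphi_D$ whose integrals form a basis. For small $c\in\R^D$ we have $w+\sum c_j\varphi_j\in\U$, and the inverse function theorem applies to $c\mapsto S(w+\sum c_j\varphi_j)$.
\end{proof}

To propagate errors we use the logarithmic norm $\lambda(Q)=\max_k\bigl(q_{kk}+\sum_{i\ne k}|q_{ki}|\bigr)$ and the following standard estimate \cite[Section~I.10]{HNW}.

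\begin{theorem}\label{lognorm}
Let $B$ be convex, let $f,g_i$ be $C^1$ near $B$, and let $\lambda(Df+\sum_iv_iDg_i)\le\Lambda$ on $B$ for all $v\in V$. Two solutions $x,y$ of \eqref{sys} in $B$ with the same input satisfy $\|x(t)-y(t)\|\le\e^{\Lambda(t-s)}\|x(s)-y(s)\|$ for $t\ge s$.
\end{theorem}

\section{The Analytical Error}\label{error}

\subsection{Single-step approximation}\label{family}

Let $\phi_h(x,v)$ be the value at time $h$ of the solution of \eqref{sys} which starts at $x$ and is driven by $v(\cdot/h)$. We look for inputs $w(a,\cdot)\in\U$ and a box $A_h\subset\R^D$ such that every $\phi_h(x,v)$, $v\in\U$, is within $O(h^{p+1})$ of some $\phi_h(x,w(a,\cdot))$, $a\in A_h$. The construction has two ingredients.

The first is a \emph{saturation}. Choose a continuous $\Phi:V\to\R$, of class $C^1$ on $\Int V$, such that $\Phi-\frac12|\cdot|^2$ is convex. Put
\[
\sigma(y)=\operatorname*{arg\,max}_{v\in V}\ \bigl(y\cdot v-\Phi(v)\bigr).
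\]
By strong convexity, $\sigma:\R^m\to V$ is single-valued and $1$-Lipschitz. For $v\in\Int V$ we have $\sigma(y)=v$ if and only if $y=\nabla\Phi(v)$. One may always take $\Phi=\frac12|\cdot|^2$, and then $\sigma$ is the projection onto $V$. For a box $\prod_i[-V_i,V_i]$ there is also the analytic choice
\begin{equation}\label{tanh}
\Phi(v)=\sum_iV_i^2\int_0^{v_i/V_i}\operatorname{artanh}s\,ds,\qquad \sigma_i(y)=V_i\tanh(y_i/V_i).
\end{equation}

The second is a \emph{reference input}, defined for $0<t\le1$ by
\begin{equation}\label{u}
u_i(t)=\rho\sum_{\substack{j\ge1\\ j\equiv i\ (\mathrm{mod}\ m)}}2^{-j}\cos\bigl(2\pi\,4^j\log_2t\bigr).
\end{equation}
It satisfies $|u(t)|\le\rho$ and $u(t/2)=u(t)$.

\begin{definition}
For $a\in\n^*\cong\R^D$, the \emph{auxiliary input} $w(a,\cdot)$ is determined by
\begin{equation}\label{gen}
\begin{aligned}
w(a,t)&=\sigma\bigl(\nabla\Phi(u(t))+t^2\xi(z(t))\bigr),\\
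\dot z(Y)&=z\bigl([e_0+w(a,t)\cdot e,\,Y]\bigr)\quad(Y\in\n),\qquad z(0)=a .
\end{aligned}
\end{equation}
\end{definition}

We abbreviate $w(a,\cdot)$ to $w(a)$. For $p=2$ the differential equation is simply $\dot\xi=b+\Omega w$, and the parameters are $\xi(0)\in\R^m$, $b\in\R^m$ and a skew-symmetric matrix $\Omega$.

The right-hand side of the equation for $z$ is measurable in $t$, locally Lipschitz in $z$ uniformly in $t$, and bounded by a constant times $|z|$. Hence there is a unique solution on $[0,1]$, and $a\mapsto w(a)\in\U$ is locally Lipschitz in the $L^\infty$ norm. Moreover,
\begin{equation}\label{zbound}
C^{-1}|a|\le|z(t)|\le C|a|,\qquad |w(a,t)-u(t)|\le Ct^2|a| .
\end{equation}
Here and below, $C$ denotes constants depending only on $p$, $V$, $\rho$ and $\Phi$.

If $z$ solves \eqref{adj} for $w$, then $t\mapsto\tau z(\tau t)\circ\delta_\tau$ solves it for $w(\tau\,\cdot)$, since a bracket with a letter raises the degree by one. Thus regularity is preserved by rescaling time. As $u(t/2)=u(t)$, we also get
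\begin{equation}\label{scale}
w(a,\tau t)=w(\tau a\circ\delta_\tau,\,t)\qquad\text{for }\tau\in\{1,\tfrac12,\tfrac14,\dots\}.
\end{equation}

\subsection{Error derivation}

Assume that $f,g_i$ are $C^p$ near a compact box $B$. Let $L_i=g_i\cdot\nabla$ and $L_v=L_0+\sum_{i\ge1}v_iL_i$, and put $g_{\ii}=L_{i_1}\cdots L_{i_j}\mathrm{id}$. Define
\begin{equation}\label{MN}
M=\max_{x\in B}\Bigl(\sum_{1\le|\ii|\le p}\|g_{\ii}(x)\|^2\Bigr)^{1/2},\qquad
N=\max_{\substack{x\in B\\ v^1,\dots,v^{p+1}\in V}}\|L_{v^1}\cdots L_{v^{p+1}}\mathrm{id}(x)\| .
\end{equation}
Applying the fundamental theorem of calculus $p+1$ times along a solution in $B$ gives the Chen--Fliess expansion
\begin{equation}\label{fliess}
\Bigl\|\phi_h(x,v)-x-\sum_{1\le|\ii|\le p}h^{|\ii|}S^{\ii}(v)\,g_{\ii}(x)\Bigr\|\le\frac{Nh^{p+1}}{(p+1)!}.
\end{equation}
Indeed, the remainder is the integral of a function bounded by $N$ over a simplex of volume $h^{p+1}/(p+1)!$. By the Cauchy--Schwarz inequality, two inputs $v,w\in\U$ whose solutions stay in $B$ satisfy
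\begin{equation}\label{defect}
\|\phi_h(x,v)-\phi_h(x,w)\|\le M\,|S(v)-S(w)|_h+\frac{2Nh^{p+1}}{(p+1)!}.
\end{equation}
It remains to make the first term small with $w=w(a)$. This takes three lemmas.

\begin{lemma}\label{regular}
For every $p$, the input $u$ is regular on $[\frac12,1]$.
\end{lemma}

\begin{proof}
We first show that Lipschitz functions $\alpha_0,\dots,\alpha_m$ with
\begin{equation}\label{relation}
\alpha_0+\sum_{i=1}^m\alpha_iu_i=0\quad\text{on }[\tfrac12,1]
\end{equation}
must vanish. Pass to the variable $\theta=2\pi\log_2t$, and let $\chi$ be smooth with compact support in $(-2\pi,0)$. Each $\chi\alpha_l$ is Lipschitz in $\theta$, so $\int\chi\alpha_l\cos(\omega\theta)\,d\theta=O(1/|\omega|)$. Fix $i\ge1$ and take $k\equiv i\pmod m$. Multiply \eqref{relation} by $\chi\cos(4^k\theta)$ and integrate. The frequencies that occur are $4^k$ and $4^k\pm4^j$. Apart from the zero frequency coming from $j=k$, all have modulus at least $\frac344^k$. Since $\sum2^{-j}=1$, we obtain
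\[
0=\rho\,2^{-k-1}\int\chi\alpha_i\,d\theta+O(4^{-k}).
\]
Letting $k\to\infty$ gives $\int\chi\alpha_i\,d\theta=0$. Hence $\alpha_1=\dots=\alpha_m=0$, and then $\alpha_0=0$.

Now let $z$ solve \eqref{adj} for $u$, with $\xi(z)\equiv0$. The subspace $Z=\{Y\in\n:z(Y)\equiv0\}$ contains $e_1,\dots,e_m$. For $Y\in Z$, equation \eqref{adj} is a relation \eqref{relation} with the Lipschitz coefficients $\alpha_i=z([e_i,Y])$. So $[e_i,Y]\in Z$ for $0\le i\le m$. Thus $Z$ is an ideal of $\g$, whence $Z=\n$ and $z=0$.
\end{proof}

Next we introduce the cost
\[
J(w)=\int_0^1\frac{\ell(w(t),u(t))}{t^2}\,dt\in[0,\infty],\qquad
\ell(v,v')=\Phi(v)-\Phi(v')-\nabla\Phi(v')\cdot(v-v').
\]
Let $\bar\ell$ be the maximum of $\ell(v,v')$ over $v\in V$ and $|v'|\le\rho$. On this set, $\frac12|v-v'|^2\le\ell(v,v')\le\bar\ell$. In particular,
\begin{equation}\label{cost}
J(w)\le\bar\ell/\tau\qquad\text{if }w\in\U\text{ and }w=u\text{ on }(0,\tau].
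\end{equation}

\begin{lemma}\label{minimizer}
Let $s\in K$, $0<h\le1$ and $\gamma>0$. The functional
\[
F(w)=J(w)+\tfrac\gamma2|S(w)-s|_h^2
\]
attains its minimum on $\U$. Every minimizer $w$ equals $w(a)$, where
\begin{equation}\label{aformula}
a(Y)=\gamma\,\langle s-S(w),\,YS(w)\rangle_h,\qquad Y\in\n .
\end{equation}
\end{lemma}

\begin{proof}
The functional $J$ is convex, and lower semicontinuous in $L^2$ by Fatou's lemma. It is therefore weakly lower semicontinuous. By Lemma~\ref{basic} a minimizer $w$ exists, and $J(w)\le F(u)<\infty$.

Define $a$ by \eqref{aformula}, and put $z(t)=a\circ\Ad_{S(w;0,t)}$ and $\xi(t)=\xi(z(t))$. The function
\[
q_t(v)=t^{-2}\ell(v,u(t))-\xi(t)\cdot v
\]
has on $V$ the unique minimizer $\bar w(t)=\sigma(\nabla\Phi(u(t))+t^2\xi(t))$. From $q_t(\bar w(t))\le q_t(u(t))$ we get $t^{-2}\ell(\bar w(t),u(t))\le2\nu|\xi(t)|$, so $J(\bar w)<\infty$.

By \eqref{dS}, the derivative of the penalty term at $w$ in the direction $\varphi$ is $-\int_0^1\xi\cdot\varphi\,dt$. Minimality of $w$ and convexity of $J$ now give
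\begin{align*}
0&\le\liminf_{\theta\downarrow0}\frac{F(w+\theta(\bar w-w))-F(w)}{\theta}\\
&\le J(\bar w)-J(w)-\int_0^1\xi\cdot(\bar w-w)\,dt
=\int_0^1\bigl(q_t(\bar w(t))-q_t(w(t))\bigr)\,dt .
\end{align*}
The last integrand is negative wherever $w(t)\ne\bar w(t)$. Hence $w=\bar w$ almost everywhere, and the pair $(w,z)$ solves \eqref{gen}.
\end{proof}

\begin{lemma}\label{coercive}
For all $a\in\n^*$ we have $|a|\le C\bigl(1+J(w(a))\bigr)^{p+1}$.
\end{lemma}

\begin{proof}
We claim that there are $r_0,c_0>0$ such that
\begin{equation}\label{claim}
|a|\ge r_0\quad\Longrightarrow\quad\int_{1/2}^1|w(a,t)-u(t)|^2dt\ge c_0 .
\end{equation}
Otherwise there are $a_k$ with $|a_k|\to\infty$ and $w(a_k)\to u$ in $L^2([\frac12,1])$. Let $z_k$ be the corresponding solutions of \eqref{gen}. By \eqref{zbound}, the functions $z_k/|a_k|$ are uniformly Lipschitz, bounded, and bounded away from zero. A subsequence converges uniformly on $[\frac12,1]$ to some $\zeta\ne0$. Passing to the limit in the integral form of \eqref{adj} shows that $\zeta$ solves the adjoint equation of $u$. By Lemma~\ref{regular}, $|\xi(\zeta)|$ is bounded away from zero on some interval $I$ of positive length. So $|t^2\xi(z_k(t))|\to\infty$ uniformly on $I$.

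At any time where $|w(a_k,t)-u(t)|\le\rho$, the value $w(a_k,t)$ lies in $\Int V$, and
\[
|t^2\xi(z_k(t))|=|\nabla\Phi(w(a_k,t))-\nabla\Phi(u(t))|\le2\max_{|v|\le2\rho}|\nabla\Phi(v)| .
\]
For large $k$ we must therefore have $|w(a_k,t)-u(t)|>\rho$ throughout $I$. This contradicts the convergence in $L^2$, and proves \eqref{claim}.

Now let $|a|\ge r_0$, and take the smallest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau^{p+1}|a|\ge r_0$. Then $|\tau a\circ\delta_\tau|\ge r_0$. By \eqref{scale} and \eqref{claim},
\[
J(w(a))\ge\frac1{2\tau^2}\int_{\tau/2}^{\tau}|w(a,t)-u(t)|^2dt
=\frac1{2\tau}\int_{1/2}^1|w(\tau a\circ\delta_\tau,t)-u(t)|^2dt\ge\frac{c_0}{2\tau}.
\]
By the minimality of $\tau$, we get $|a|<r_0(2/\tau)^{p+1}\le r_0\bigl(4J(w(a))/c_0\bigr)^{p+1}$.
\end{proof}

We can now determine which signatures the family attains.

\begin{theorem}\label{real}
For every $p\ge1$, the family \eqref{gen} has the following properties.
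\begin{itemize}
\item[(a)] $\{S(w(a)):a\in\n^*\}=\Int K$. If $s\in K$ has distance at least $d\in(0,1]$ from $G\setminus K$, then $s=S(w(a))$ for some $a$ with $|a|\le Cd^{-(p+1)}$.
\item[(b)] The inputs $v$ with $S(v)\in\Int K$ form an open dense subset of $\U$.
\item[(c)] Let $\kappa=11\nu\e^{2\nu}\bar\ell$. For every $v\in\U$ and all $h,\eta\in(0,1]$ there is an $a$ such that
\[
|S(w(a))-S(v)|_h\le\eta h,\qquad |a(Y)|\le\kappa\,\eta^{-2}h^{j-1}|Y|
\]
for all $j$ and all homogeneous $Y\in\n$ of degree $j$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix $a$. By \eqref{zbound}, $w(a,\tau\,\cdot)\to u$ uniformly as $\tau=2^{-k}\to0$. Regularity is open and is preserved by rescaling. So for small $\tau=2^{-k}$ the input $w(a)$ is regular on $[\tau/2,\tau]$, and has modulus at most $2\rho$ there. Lemma~\ref{open} gives $S(w(a))\in\Int K$.

Conversely, let $s$ and $d$ be as stated. For $0<\tau\le\frac12$ put
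\[
s_\tau=\delta_{1/(1-\tau)}\bigl(S(u;0,\tau)^{-1}s\bigr).
\]
This element of $\exp\g$ has $e_0$-coefficient $1$, so it lies in $G$. Since $K$ is bounded, $|s_\tau-s|\le C_1\tau$ with $C_1\ge1$ independent of $s$. Take $\tau=d/(2C_1)$. Then $s_\tau=S(v)$ for some $v\in\U$. Let $v'$ equal $u$ on $(0,\tau]$ and $v((t-\tau)/(1-\tau))$ on $(\tau,1]$. We have
\[
S(v')=S(u;0,\tau)\,\delta_{1-\tau}s_\tau=s,\qquad J(v')\le\bar\ell/\tau .
\]
Apply Lemma~\ref{minimizer} with $h=1$, and call the minimizer $w(a_\gamma)$. Comparison with $v'$ yields
\[
J(w(a_\gamma))\le\bar\ell/\tau,\qquad |S(w(a_\gamma))-s|^2\le2\bar\ell/(\gamma\tau).
\]
By Lemma~\ref{coercive}, $|a_\gamma|\le Cd^{-(p+1)}$ for all $\gamma$. Any limit point $a$ of $a_\gamma$ as $\gamma\to\infty$ obeys the same bound, and $S(w(a))=s$ by continuity.

(b) Openness follows from the continuity of $S$. Given $v\in\U$, put $v_\theta=(1-\theta)v+\theta u$. For $0<\theta\le1$ its values lie in a compact subset of $\Int V$. For the interval $[\frac12,1]$, the determinant of $\Gamma_{v_\theta}$ is a polynomial in $\theta$, and it is nonzero at $\theta=1$ by Lemma~\ref{regular}. Hence Lemma~\ref{open} applies to $v_\theta$ for all but finitely many $\theta\in(0,1]$.

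(c) Put $s=S(v)$ and $\tau=\eta/(4\nu\e^\nu)$. Let $v'$ equal $u$ on $(0,\tau]$ and $v$ elsewhere. Then $\|v'-v\|_{L^1}\le2\nu\tau$, so \eqref{lip} gives $|S(v')-s|_h\le\eta h/2$. Apply Lemma~\ref{minimizer} with $\gamma=8\bar\ell/(3\tau\eta^2h^2)$. By \eqref{cost}, the minimizer satisfies
\[
|S(w(a))-s|_h^2\le\frac2\gamma F(v')\le\frac{2\bar\ell}{\gamma\tau}+\frac{\eta^2h^2}4=\eta^2h^2 .
\]
By \eqref{aformula} and \eqref{lip},
\[
|a(Y)|\le\gamma\cdot\eta h\cdot h^j\e^\nu|Y|=\tfrac{32}{3}\nu\e^{2\nu}\bar\ell\,\eta^{-2}h^{j-1}|Y| .\qedhere
\]
\end{proof}

\subsection{Error Formulas}

\subsubsection{Local error of $O(h^3)$}

We begin in the setting of \cite{ZCGBV}, where the auxiliary inputs may exceed $V$ by a factor $r$ and the parameter domain is fixed. Write $\hat v(t)=\int_0^tv$.

\begin{theorem}\label{third}
Let $p=2$ and $r>1$, and let $w(a)$, $a\in\R^{m(m+3)/2}$, be the family \eqref{gen} built for $rV$. There is a bounded box $A$ such that, for every $v\in\U$, the equation $S(w(a))=S(v)$ has a solution $a\in A$. If
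\begin{itemize}
\item $f$ and $g_i$ are $C^2$ near a compact box $B$, and
\item the solutions from $x$ with inputs in $rV$ stay in $B$ up to time $h$,
\end{itemize}
then $\|\phi_h(x,v)-\phi_h(x,w(a))\|\le Nh^3/3$, where $N$ is computed for $rV$.
\end{theorem}

\begin{proof}
It suffices to show that $K(V)\subset\Int K(rV)$. Indeed, the compact set $K(V)$ then has positive distance from $G\setminus K(rV)$, and we can use Theorem~\ref{real}(a) and \eqref{defect}.

The coordinates of $\log S(v)$ in $e_0+\n$ are
\[
b(v)=\Bigl(\int_0^1v\,dt,\ \int_0^1(t-\tfrac12)v\,dt\Bigr),\qquad
Q_{ij}(v)=\frac12\int_0^1(\hat v_iv_j-\hat v_jv_i)\,dt\quad(i<j).
\]
Fix $v\in\U$, and let $E$ be the finite-dimensional space spanned by $v$ and the affine functions $[0,1]\to\R^m$. Choose disjoint intervals $I_{ij}^\pm\subset[0,1]$ for $i<j$. Let $\theta$ run linearly from $0$ to $2\pi$ over $I_{ij}^\pm$. Consider the functions $\psi$ supported there whose only nonzero components are finite sums
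\[
\psi_i=\sum_{k\ge1}c_k\cos k\theta,\qquad \psi_j=\pm\sum_{k\ge1}c_k\sin k\theta .
\]
On this infinite-dimensional space, $\pm Q_{ij}(\psi)$ is a positive multiple of $\sum c_k^2/k$, and the other forms $Q_{i'j'}$ vanish. Imposing finitely many linear conditions and normalizing, we find an element $\psi_{ij}^\pm$ with $Q_{ij}(\psi_{ij}^\pm)=\pm1$ and $b(\psi_{ij}^\pm)=0$ which is orthogonal to $E$ for every form $Q_{i'j'}$. Distinct $\psi_{ij}^\pm$ are also orthogonal for these forms, because they have zero mean and are supported in disjoint intervals.

For affine $\varphi$ and $c_{ij}^\pm\ge0$, the input $v'=v+\varphi+\sum(c_{ij}^\pm)^{1/2}\psi_{ij}^\pm$ therefore satisfies
\[
b(v')=b(v)+b(\varphi),\qquad Q_{ij}(v')=Q_{ij}(v+\varphi)+c_{ij}^+-c_{ij}^- .
\]
When $\varphi$ and $c_{ij}^\pm$ are small, $v'$ takes values in $rV$. Since $b$ is a bijection from the affine functions to $\R^{2m}$, the signatures of these inputs cover a neighborhood of $S(v)$.
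\end{proof}

\subsubsection{Local error of $O(h^{p+1})$}

Fix a basis $Y_1,\dots,Y_D$ of $\n$ consisting of brackets of lengths $j_1,\dots,j_D$, and use the coordinates $a_l=a(Y_l)$. With $\kappa$ from Theorem~\ref{real}, define
\begin{equation}\label{Ah}
A_h=\bigl\{a\in\R^D:\ |a_l|\le\kappa\,|Y_l|\,h^{\,j_l-1-2p}\ \text{ for }l=1,\dots,D\bigr\}.
\end{equation}
The following is our main result.

\begin{theorem}\label{main}
For any $p\ge1$ and $0<h\le1$, if
\begin{itemize}
\item $f$ and $g_i$ are $C^p$ near a compact box $B$,
\item the solutions of \eqref{sys} from $x$ stay in $B$ up to time $h$, and
\item $w(a)\in\U$ is defined by \eqref{gen},
\end{itemize}
then for every $v\in\U$ there is an $a\in A_h$, independent of $f$, $g_i$ and $x$, such that
\begin{equation}\label{eps}
\|\phi_h(x,v)-\phi_h(x,w(a))\|\le\epsilon_h:=\Bigl(M+\frac{2N}{(p+1)!}\Bigr)h^{p+1}.
\end{equation}
For $v$ in an open dense subset of $\U$, there is also an $a\in\R^D$, independent of $h$ as well, for which \eqref{eps} holds with $M$ omitted.
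\end{theorem}

\begin{proof}
Theorem~\ref{real}(c) with $\eta=h^p$ gives $a\in A_h$ with $|S(w(a))-S(v)|_h\le h^{p+1}$. Since $w(a)\in\U$, its solution stays in $B$, and \eqref{defect} gives \eqref{eps}. For the last statement, use Theorem~\ref{real}(a) and (b) instead.
\end{proof}

Fewer parameters suffice when the input fields commute, as they do for additive noise.

\begin{corollary}
If, in addition, $[g_i,g_j]=0$ near $B$ for $1\le i,j\le m$, then the parameter $a\in A_h$ in \eqref{eps} can be taken in a fixed linear subspace. Its dimension is at most $2m$ for an error of $O(h^3)$, and at most $m(m+7)/2$ for an error of $O(h^4)$.
\end{corollary}

\begin{proof}
Let $\mathbb I$ be the two-sided ideal of $\T$ generated by the $[e_i,e_j]$ with $i,j\ge1$. Let $P$ be the orthogonal projection onto $\mathbb I^\perp$. It commutes with $\delta_h$, because $\mathbb I$ is graded. Exchanging adjacent nonzero letters of $\ii$ does not change $g_{\ii}$. So \eqref{fliess} gives \eqref{defect} with $|P(S(v)-S(w))|_h$ in place of $|S(v)-S(w)|_h$.

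Use the penalty $\frac\gamma2|P(S(w)-s)|_h^2$ in Lemma~\ref{minimizer} and Theorem~\ref{real}(c). Since $P$ is a contraction, the same estimates hold for the projected defect. Now $a(Y)=\gamma\langle P(s-S(w)),YS(w)\rangle_h$, which vanishes on $\n\cap\mathbb I$.

Modulo $\mathbb I$, degrees one and two of $\n$ are spanned by the $2m$ elements $e_i$ and $[e_0,e_i]$. Degree three is spanned by $[e_0,[e_0,e_i]]$ and $[e_i,[e_0,e_j]]$. The latter is symmetric in $i,j$ modulo $\mathbb I$ by the Jacobi identity. This gives at most $3m+m(m+1)/2$ parameters for $p=3$.
\end{proof}

The next elementary example, for which we claim no novelty, explains why the parameter domain has to depend on $h$.

\begin{example}\label{ex}
Let $m\ge2$, and let $W\subset L^2([0,1];\R^m)$ be compact. For instance, $W$ may consist of the polynomials of a fixed degree with values in $rV$. Consider
\[
\dot x_1=v_1,\quad\dot x_2=v_2,\quad\dot x_3=x_1v_2-x_2v_1,\quad\dot x_4=x_1^2+x_2^2,\qquad x(0)=0 .
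\]
The input $v^k=\rho(\cos2\pi kt,\sin2\pi kt,0,\dots,0)$ gives $x_3(1)=\rho^2/(2\pi k)$ and $x_4(1)=2\rho^2/(2\pi k)^2$. Suppose that for every $k$ some $w^k\in W$ gives the same two values, and let $\tilde w^k$ denote its first two components. The inequality $|x_3(1)|\le x_4(1)^{1/2}\|\tilde w^k\|_{L^2}$ yields $\|\tilde w^k\|_{L^2}\ge\rho/\sqrt2$. However, the primitives of $\tilde w^k$ tend to zero in $L^2$, so every limit point of $\tilde w^k$ is zero. This contradicts compactness.

Hence some $v^k$ gives values at positive distance from all those attained by $W$. Since $x_3$ and $x_4$ scale as $h^2$ and $h^3$, the local error of $W$ is at least $ch^3$ for some $c>0$ and all $h\le1$.
\end{example}

\subsubsection{The number of parameters}

Exact matching is necessary whenever the auxiliary input is selected independently of $h$. To see this, take the bilinear system $\dot X=X(e_0+v\cdot e)$ in $\T$, for which $\phi_h(1,v)=\delta_hS(v)$. Two fixed inputs then have an error of $O(h^{p+1})$ only if their signatures agree.

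\begin{theorem}\label{lower}
Let $\tilde w(a)$, $a\in A\subset\R^d$, be bounded inputs, with values not necessarily in $V$. If
\begin{itemize}
\item $a\mapsto S(\tilde w(a))$ is locally Lipschitz, and
\item $S(\tilde w(a))=S(v)$ is solvable for every $v$ in a nonempty open subset $O$ of $\U$,
\end{itemize}
then $d\ge D$. The family \eqref{gen} satisfies both conditions with $d=D$.
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{real}(b), $O$ contains an input to which Lemma~\ref{open} applies. So $S(O)$ has positive $D$-dimensional measure. If $d<D$, a locally Lipschitz image of a subset of $\R^d$ has $D$-dimensional measure zero, and cannot contain $S(O)$. The last assertion follows from Section~\ref{family} and Theorem~\ref{real}.
\end{proof}

The lower bound concerns exact matching. It does not apply to approximate selections that depend on $h$. Table~\ref{tab} lists some values of $D$. For an error of $O(h^4)$ we have $D=m(2m^2+9m+13)/6$, compared with the count of $m(m^2+4m+7)/2$ equations in \cite{ZCGBV}.

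\begin{table}[ht]\centering
\begin{tabular}{@{}rrrrrr@{}}
\toprule
$m$ & $O(h^3)$ & $O(h^4)$ & $O(h^5)$ & $O(h^6)$ & count in \cite{ZCGBV} for $O(h^4)$\\
\midrule
1 & 2 & 4 & 7 & 13 & 6\\
2 & 5 & 13 & 31 & 79 & 19\\
3 & 9 & 29 & 89 & 293 & 42\\
4 & 14 & 54 & 204 & 828 & 78\\
\bottomrule
\end{tabular}
\caption{The number $D$ of parameters per step, by number of inputs and local error.}\label{tab}
\end{table}

\section{Implementation}\label{impl}

Let $R(X_0,t)$ be the set reachable by \eqref{sys} at time $t$ from a compact set $X_0$, and let $t_k=kh$. The algorithm below has the same structure as that of \cite{ZCGBV}, but it also returns an inner approximation.

\begin{algorithm}\label{alg}
Find a box $B$ containing the trajectories on $[0,T]$. Compute $M$ and $N$ from \eqref{MN}, and $\Lambda$ from Theorem~\ref{lognorm}. Set $R_0^-=R_0^+=X_0$ and $E_0=0$. While $t_{k+1}\le T$:
\begin{enumerate}
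\item Integrate \eqref{sys} together with \eqref{gen} to obtain $R_{k+1}^-=\{\phi_h(y,w(a)):y\in R_k^-,\ a\in A_h\}$.
\item Set $E_{k+1}=\e^{\Lambda h}E_k+\epsilon_h$.
\item Set $R_{k+1}^+=R_{k+1}^-+[-E_{k+1},E_{k+1}]^n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{global}
For any $p\ge1$ and $0<h\le1$, if
\begin{itemize}
\item $f$ and $g_i$ are $C^p$ near a compact box $B$, and
\item all solutions of \eqref{sys} from $X_0$ stay in $B$ on $[0,T]$,
\end{itemize}
then $R_k^-\subset R(X_0,t_k)\subset R_k^+$ for $t_k\le T$. The Hausdorff distance between any two of these three sets is at most
\[
E_k\le T\,\e^{\max(\Lambda,0)T}\Bigl(M+\frac{2N}{(p+1)!}\Bigr)h^p .
\]
\end{theorem}

\begin{proof}
The first inclusion holds because every $w(a)$ takes values in $V$. We prove the second by induction. A point of $R(X_0,t_{k+1})$ has the form $\phi_h(x,v)$ with $x\in R(X_0,t_k)$ and $v\in\U$. Choose $y\in R_k^-$ with $\|x-y\|\le E_k$. Since $y$ is itself reachable, all solutions from $y$ stay in $B$ during the step. Theorems~\ref{lognorm} and~\ref{main} give an $a\in A_h$ with
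\[
\|\phi_h(x,v)-\phi_h(y,w(a))\|\le\|\phi_h(x,v)-\phi_h(y,v)\|+\epsilon_h\le\e^{\Lambda h}E_k+\epsilon_h=E_{k+1}.
\]
The inclusions imply the bound on the distances, and $E_k\le k\,\e^{\max(\Lambda,0)T}\epsilon_h$.
\end{proof}

Theorem~\ref{global} bounds the analytical error. In a validated computation, the error of enclosing the flows in Step~1 must be added. Two variants of the family are better suited to integrators that need smoothness in time.

\begin{remark}
Besides measurability, the construction uses only that $|u|\le\rho$, that $u(t/2)=u(t)$, and that $u$ is regular on $[\frac12,1]$. Since regularity is open, for a given $p$ the series \eqref{u} may be replaced by any sufficiently long partial sum. A given partial sum can be validated by checking that $\det\Gamma_u\ne0$.
\end{remark}

\begin{remark}
If only the uniform bound \eqref{eps} is wanted, the first line of \eqref{gen} may be replaced by $w=\sigma(\xi(z))$. With the choice \eqref{tanh}, the equation for $z$ is then autonomous and analytic. Lemma~\ref{minimizer} holds for this family, with the same proof, for $J(w)=\int_0^1(\Phi(w)-\min_V\Phi)\,dt$. This cost is at most $\omega=\max_V\Phi-\min_V\Phi$. Taking $\gamma=2\omega/(\eta h)^2$ and comparing with $v$ itself gives Theorem~\ref{real}(c) with the bound $|a(Y)|\le2\omega\e^\nu\eta^{-1}h^{j-1}|Y|$. Hence \eqref{eps} and Theorem~\ref{global} hold on the box $|a_l|\le2\omega\e^\nu|Y_l|h^{\,j_l-1-p}$. We do not claim Theorem~\ref{real}(a) for this variant.
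\end{remark}

\section{Conclusions}\label{concl}

For input-affine inclusions with sufficiently smooth vector fields and a compact convex input set, the auxiliary-input method of \cite{ZCGBV} extends to every order. The auxiliary inputs can be admissible and independent of the dynamics, so inner and outer approximations converge at the same rate. Their number of parameters is given by Witt's formula, and it is the least for which a locally Lipschitz family can solve the order conditions on an open set of inputs.

Conditioning remains open. Gronwall's inequality bounds the local Lipschitz constant of $a\mapsto w(a)$ only by an exponential in $|a|$, so a Taylor model implementation may need to subdivide $A_h$ very finely. We have not carried out numerical experiments. Whether the higher order can be turned into a gain in running time is a question for further work.

\end{document}
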